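# The Minimax Loss of Online Stochastic Allocation of Reusable Resources, up to Logarithmic Factors, for Every Known Duration Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-objective allocation of reusable resources to customers drawn i.i.d. from an unknown distribution. The horizon $T$ and the laws of the usage durations are known. Capacities and the optimal fluid reward are at least $\gamma$ times what one customer can use or earn. A relative loss of $\tilde O(\gamma^{-1/2})$ is known to be attainable when resources never return and when they return quickly. We treat all duration laws through one linear program, of value $1-\Lambda$, that involves neither demand nor rewards. With $m$ reward and resource types, our policy loses $O(\Lambda\sqrt{\log(m\gamma)})$. Every policy loses at least $\Lambda/20$ on some instance with $m$ quasi-polynomial in $T$.

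Between the two known regimes the square-root rate fails, even with one reward and three resources. For geometric durations of mean $\rho T$ and $T\ge\gamma^2$, the minimax loss is $\gamma^{-1/2}+\min\{\rho,\gamma^{-1/3},(\rho\gamma)^{-1/3}\}$, up to logarithmic factors. For a common duration law that, divided by $T$, has a positive limit in distribution, vanishing loss at large capacity is guaranteed exactly when $1$ is not a sum of atoms of the limit.

## I. Introduction

A decision maker (DM) who rents out vehicles, rooms or servers has to learn the demand while serving it. An early allocation is made with little data, and it ties up a resource until the customer returns it. Postponing the allocation also postpones the return. We ask how the usage durations determine the cost of this conflict. Our setting is that of Zhang and Cheung [1], without their restriction to short durations. It has four features.

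1. *Several rewards.* The DM maximizes the smallest of several total rewards.
2. *General customers and actions.* There may be any finite number of either.
3. *Unknown demand.* Customer types are i.i.d. from a distribution that the DM does not know.
4. *Unrestricted durations.* The duration laws are known, but may be heavy-tailed, comparable to the horizon, or dependent on the customer and the action.

For non-reusable resources the optimal relative loss is of order $\gamma^{-1/2}$, up to logarithms, where $\gamma$ measures capacity [3], [4]. Zhang and Cheung [1] obtain this rate when durations are short relative to the horizon, and they point out that their method does not cover long durations. Their companion paper [2] allows customer-dependent bounded durations, with an error term that vanishes when the horizon grows and the other parameters stay fixed. The guarantees for the temp secretary problem [5], [6] likewise approach one only as the ratio of duration to horizon tends to zero. These works rely on a relaxation that aggregates the capacity constraints over time. For long durations the timing of allocations matters, and such a relaxation can be off by a constant factor.

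With known demand, long durations cause no such difficulty [7], [8]. Under adversarial arrivals, a constant loss is unavoidable even at large capacity [9]. To our knowledge, no earlier work determines the cost of unknown i.i.d. demand for a general duration law. Our contributions are as follows.

- *A characterization for every law.* We define a number $\Lambda$ by a polynomial-size linear program in the duration laws, $T$ and $\gamma$. One algorithm loses $O(\Lambda\sqrt{\log(m\gamma)})$ on all instances with $m$ reward and resource types. No policy loses less than $\Lambda/20$ once $m$ may be quasi-polynomial in $T$ (Theorem 1).
- *A cube-root regime.* For geometric durations and $T\ge\gamma^2$, we find the minimax loss for every mean, up to logarithms. It peaks at $\gamma^{-1/3}$, whereas a DM who knows the demand loses $\tilde O(\gamma^{-1/2})$ (Theorem 2).
- *A criterion for vanishing loss.* For a common duration law on the scale of the horizon, the only obstruction is that atoms of the limiting law add up to the horizon. Among continuous limits, every exponent in $(0,1/3]$ occurs (Theorem 3).

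Section II describes the model and the linear program. Section III gives the algorithm and the characterization, and Section IV derives explicit rates. The proofs are in the Appendix.

## II. Model

**Notation.** Write $[T]=\{1,\dots,T\}$. Throughout, $\gamma\ge4$ and $T\ge5\gamma$ are integers. Reward types, resource types, customer types and actions form finite sets $\mathcal I_r,\mathcal I_c,\mathcal J,\mathcal K$, with $|\mathcal I_r|+|\mathcal I_c|\le m$. Resource $i$ has capacity $c_i\ge\gamma$.

Taking action $k$ on a customer of type $j$ produces rewards $W_{ijk}\in[0,1]$, amounts $A_{ijk}\in[0,1]$ and durations $D_{ijk}\in\{0,1,\dots,\infty\}$. These outcomes may be correlated with each other, and they are drawn afresh at each step. An amount allocated at time $t$ is occupied at time $u\ge t$ if its duration exceeds $u-t$. A null action earns and uses nothing. We put $w_{ijk}=\mathbb E W_{ijk}$ and define the *usage profile*
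$$\sigma_{ijk}(\tau)=\mathbb E[A_{ijk}\mathbf 1(D_{ijk}>\tau)],\qquad 0\le\tau<T .$$

A *usage class* $\mathcal S$ is the convex hull of the zero function and finitely many survival functions $\bar F(\tau)=\Pr(D>\tau)$. A *duration model* $\mathfrak D$ is a finite nonempty set of usage classes. Each resource $i$ has a class $\mathcal S_i\in\mathfrak D$ that contains all its profiles. We call these data together a *system*.

**Model uncertainty and dynamics.** The types $j(1),\dots,j(T)$ are i.i.d. with unknown law $\mathbf p$. The DM knows $T$, $\gamma$, the capacities and the classes. At time $t$ it sees the free capacities, the type $j(t)$, and the mean rewards and profiles for that type. It then chooses an action. Capacities must never be exceeded. The objective is $\mathbb E\min_{i\in\mathcal I_r}R_i$, where $R_i$ is the total reward of type $i$. Our lower bounds hold even if the DM knows the whole system in advance.

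**A tractable benchmark.** A *plan* $y$ specifies a distribution $(y_{jk}(s))_k$ over actions for each type $j$ and time $s$. Its mean rewards and profiles at time $s$ are
$$w^y_i(s)=\sum_{j,k}p_jy_{jk}(s)w_{ijk},\qquad \sigma^y_{i,s}=\sum_{j,k}p_jy_{jk}(s)\sigma_{ijk}\in\mathcal S_i .$$
The benchmark is the fluid program (LP-E) of [1], [2], which bounds the objective of every policy [2, Lemma 1]:
$$\mathrm{OPT}=\max_y\Big\{\min_{i\in\mathcal I_r}\sum_s w_i^y(s)\ :\ \sum_{s\le u}\sigma^y_{i,s}(u-s)\le c_i\quad\forall i\in\mathcal I_c,\ u\in[T]\Big\}.$$
The *loss* of a policy is $1-\mathbb E\min_iR_i/\mathrm{OPT}$. We study
$$\mathcal L_m(\mathfrak D,T,\gamma)=\sup_{\text{systems}}\ \inf_{\text{policies}}\ \sup_{\mathbf p:\ \mathrm{OPT}\ge\gamma}\text{loss}.$$

**A demand-free program.** A *kernel* is a nonnegative $T\times T$ matrix $K$. We read $K(t,s)$ as the probability of doing at time $t$ what a plan prescribes for time $s$. For $\sigma=(\sigma_s)_s\in\mathcal S^T$, let
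$$\mathrm{load}_u(K,\sigma)=\sum_{t\le u}\sum_sK(t,s)\,\sigma_s(u-t),$$
$$P(\mathcal S)=\{\sigma\in\mathcal S^T:\mathrm{load}_u(\mathrm{Id},\sigma)\le\gamma\ \ \forall u\in[T]\}.$$
The largest load and the smallest reward that $K$ can produce are
$$g_{\mathcal S,u}(K)=\max_{\sigma\in P(\mathcal S)}\mathrm{load}_u(K,\sigma),$$
$$\phi(K,q)=\min\{\mathbf 1^\top Kb:\ b\in[0,1]^T,\ \mathbf 1^\top b\ge q\gamma\},\qquad q\le1 .$$

Let $L=\lceil\log_4\gamma\rceil$, $t_0=0$, and $t_\ell=4^\ell T/\gamma$ for $1\le\ell\le L$. By time $t_\ell$, the rate of a type with $\gamma$ expected arrivals can be estimated to relative accuracy about $2^{-\ell}$. For $x\ge0$, define a *rearrangement program* over kernels $K_0,\dots,K_{L-1}$:
$$
\begin{aligned}
\text{(LP-R)}\qquad 1-\Lambda(x)=\max\ &\frac1\gamma\sum_{\ell<L}\phi(K_\ell,\,1-x2^{-\ell})\\
\text{s.t. }\ &K_\ell(t,s)=0&&\forall \ell,\ s,\ t\le t_\ell,&&\text{(R1)}\\
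&\textstyle\sum_{\ell,s}K_\ell(t,s)\le1&&\forall t,&&\text{(R2)}\\
&\textstyle\sum_\ell g_{\mathcal S,u}(K_\ell)\le\gamma&&\forall\mathcal S\in\mathfrak D,\ u\in[T].&&\text{(R3)}
\end{aligned}
$$
We set $\Lambda=\Lambda(1)$. Dualizing the programs that define $g$ and $\phi$ turns (LP-R) into a linear program of size polynomial in $T$ and the total number of laws in $\mathfrak D$.

**Lemma 1.** *We have $\Lambda\ge\gamma^{-1/2}$, and $\Lambda(x)/x$ is nonincreasing for $x>0$.*

**Applications.** As in [1], actions can represent admission, pricing or assortment decisions. The duration model covers the following cases.

- **Resource-specific durations.** The model of [1] has classes $\mathcal S_F=\{a\bar F:0\le a\le1\}$. For these classes, all our hard instances use durations that are independent of customers and actions.
- **Non-reusable resources.** These have the class $\mathcal S_\infty$, with $\bar F\equiv1$. We write $\mathfrak D_F=\{\mathcal S_F,\mathcal S_\infty\}$.
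- **Customer-dependent durations.** The model of [2] has the class generated by the constant durations $1,\dots,d_{\max}$.

## III. Online algorithm and performance analysis

**Main results.** The program (LP-R) governs both what can be achieved and what cannot.

**Theorem 1.** *Fix any duration model $\mathfrak D$, and any $\gamma\ge4$ and $T\ge5\gamma$.*

*(a) Whenever $\mathrm{OPT}\ge\gamma$, Algorithm 1 earns*
$$\min_iR_i\ge\big(1-128\sqrt{\log(m\gamma)}\,\Lambda\big)\mathrm{OPT}$$
*with probability at least $1-3/\gamma$. Consequently $\mathcal L_m\le130\sqrt{\log(m\gamma)}\,\Lambda$.*

*(b) If $m\ge m_0:=(64T^2)^L(1+|\mathfrak D|T)$, then $\mathcal L_m\ge\Lambda/20$.*

At $m=m_0$, the two bounds differ by a factor $O(\sqrt{\log T\log\gamma+\log|\mathfrak D|})$. We do not claim that $\Lambda$ is tight for every law when $m$ is small. The explicit lower bounds of Section IV need only $m=4$.

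**High-level description and comparison with [1], [2], [4].** Those algorithms learn a stationary allocation and improve it over successive stages. With long durations, an optimal plan can vary sharply over time, and the beginning of one good plan may be incompatible with the remainder of another.

Each stage of our algorithm therefore learns a plan for the entire horizon, including the part that has already passed. The kernels rearrange these plans into the time that remains and run them together. Constraint (R3) reserves enough capacity whichever plans are learned.

The learning subroutine is adapted from earlier work. It combines the estimate-then-weigh method of [4] with the idea in [2] of replaying a randomly chosen weight vector. The new ingredients are (LP-R) and the proof that no policy can do substantially better. That proof is in the spirit of Blackwell's comparison of experiments [10]: if no good kernel exists, duality supplies a hard decision problem.

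**A multistage online algorithm.** Multiply the amounts of resource $i$ by $\gamma/c_i$, so that every capacity equals $\gamma$. The profiles stay in their classes. Put
$$\kappa=5\log(m\gamma),\qquad x=50\sqrt\kappa,\qquad\epsilon_0=\sqrt{\kappa/\gamma},$$
and let $(K_\ell)$ solve (LP-R) at this $x$.

To avoid a factor $\log T$, we impose capacity constraints on a small number of windows. Let $H=\lceil T/\gamma\rceil$ and $G=\lceil H/\gamma\rceil$. A *window* is a set $I=\{nG+1,\dots,nG+G+H-1\}$ with integer $0\le n<T/G$. There are at most $\gamma^2$ windows, each of size at most $H(1+1/\gamma)$. For every $u\in[T]$, some window contains $\{u,\dots,u+H-1\}$. Write
$$\mathrm{load}_I=\sum_{v\in I}\mathrm{load}_{\min(v,T)},\qquad g_{\mathcal S,I}=\sum_{v\in I}g_{\mathcal S,\min(v,T)} .$$

**Step 1:** *Learn one plan per stage.*

**Lemma 2.** *Let $1\le\ell<L$ and $\mathrm{OPT}\ge\gamma$. From the first $2\lfloor t_\ell/4\rfloor$ customers one can compute a plan $y^\ell$ such that, with probability at least $1-\gamma^{-2}$,*
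$$\sum_sw_i^{y^\ell}(s)\ge(1-x2^{-\ell})\mathrm{OPT}\qquad\forall i\in\mathcal I_r,$$
$$\mathrm{load}_I(K_\ell,\sigma_i^{y^\ell})\le g_{\mathcal S_i,I}(K_\ell)\qquad\forall i\in\mathcal I_c\text{ and all windows }I .$$

**Step 2:** *Run the plans together.* For $\ell\ge1$ and $t\in[T]$, define
$$\tilde K_\ell(t,s)=\frac1H\sum_{h=0}^{H-1}K_\ell(t+h,s),$$
where rows beyond $T$ are zero. By (R1), $\tilde K_\ell$ has the same column sums as $K_\ell$ and vanishes for $t\le3t_\ell/4$. Thus $y^\ell$ is available before it is needed.

> **Algorithm 1.** Solve (LP-R) at $x=50\sqrt\kappa$. Then, for $t=1,\dots,T$:
>
> 1. Observe $j(t)$. If $t=2\lfloor t_\ell/4\rfloor$ for some $1\le\ell<L$, compute $y^\ell$.
> 2. If some resource has less than one free unit, call the step *blocked* and take the null action.
> 3. Otherwise select $(\ell,s)$, with $\ell\ge1$, with probability $(1-4\epsilon_0)^+\tilde K_\ell(t,s)$, and draw the action from $(y^\ell_{j(t),k}(s))_k$. With the remaining probability, take the null action.

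**Performance guarantee of Algorithm 1.** Line 2 keeps the algorithm feasible on every sample path.

**Lemma 3.** *If $\mathrm{OPT}\ge\gamma$, then with probability at least $1-3/\gamma$,*
$$\min_iR_i\ge(1-\Lambda(x)-7\epsilon_0)\mathrm{OPT}.$$
*For comparison, a DM who knows $\mathbf p$ can achieve loss $O(\epsilon_0)$ in every duration model.*

**Optimality.** We first extract a fixed collection of worst-case plans from (LP-R).

**Lemma 4.** *There are vectors $b_\ell\in[0,1]^T$ with $\mathbf 1^\top b_\ell\ge(1-2^{-\ell-2})\gamma$, and elements $\sigma^{\ell,\mathcal S,u}\in P(\mathcal S)$, with the following property. If kernels $K_0,\dots,K_{L-1}$ satisfy (R1), (R2) and*
$$\sum_\ell\mathrm{load}_u(K_\ell,\sigma^{\ell,\mathcal S,u})\le\gamma\qquad\forall\mathcal S\in\mathfrak D,\ u\in[T],\tag{1}$$
*then $\sum_\ell\mathbf 1^\top K_\ell b_\ell\le(1-\Lambda/4)\gamma$.*

We then hide a word in the demand distribution so that its $\ell$-th letter is very hard to guess before time $t_\ell$. A policy needs the first $\ell$ letters to use plan $\ell$. The action probabilities of an arbitrary policy then define kernels to which Lemma 4 applies.

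**Lemma 5.** *There is a system with $m_0$ reward and resource types on which every policy has loss at least $\Lambda/20$ for some $\mathbf p$ with $\mathrm{OPT}\ge\gamma$.*

By Lemma 1, $\Lambda(x)+7\epsilon_0\le57\sqrt\kappa\,\Lambda$ and $3/\gamma\le2\Lambda$. Lemmas 3 and 5 therefore give Theorem 1.

## IV. Rates for specific duration laws

This section concerns $\mathfrak D_F$, in which each resource either has duration law $F$ or is non-reusable. The known regimes are easy to recover. Appendix G shows that $\Lambda\le4\gamma^{-1/2}$ if $D=\infty$, and that $\Lambda\le4\gamma^{-1/2}+\bar d/T$ if $D\le\bar d$.

**Theorem 2.** *Let $\bar F(\tau)=(1-1/d)^\tau$ with $d\ge1$. Let $\rho=d/T$, $T\ge\gamma^2$ and $m\ge4$. For absolute constants $c,C>0$,*
$$c\,\Phi\le\mathcal L_m\le C\sqrt{\log(m\gamma)}\,\Phi,\qquad\Phi=\gamma^{-1/2}+\min\{\rho,\ \gamma^{-1/3},\ (\rho\gamma)^{-1/3}\}.$$

| Mean duration divided by horizon | Minimax loss, up to logarithms |
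|---|---|
| $\rho\le\gamma^{-1/2}$ | $\gamma^{-1/2}$ |
| $\gamma^{-1/2}\le\rho\le\gamma^{-1/3}$ | $\rho$ |
| $\gamma^{-1/3}\le\rho\le1$ | $\gamma^{-1/3}$ |
| $1\le\rho\le\gamma^{1/2}$ | $(\rho\gamma)^{-1/3}$ |
| $\rho\ge\gamma^{1/2}$ | $\gamma^{-1/2}$ |

*Table I. Geometric usage durations.*

To see where the cube root comes from, take $d=T$. Leaving capacity idle for $\theta T$ steps forfeits a share of order $\theta$ of the rentals. Filling it by then commits the DM on the basis of estimates with error $(\gamma\theta)^{-1/2}$. The two costs balance at $\theta=\gamma^{-1/3}$.

**Theorem 3.** *Let $\xi$ be a random variable with values in $(0,\infty]$, and fix $m\ge4$.*

*(a) The following are equivalent.*

- *$\mathcal L_m\to0$ along every sequence of triples $(T,\gamma,F)$ for which $\gamma\to\infty$ and $D/T$ converges in distribution to $\xi$.*
- *The number $1$ is not a finite sum of atoms of $\xi$, with repetitions allowed.*

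*(b) Let $0<\alpha\le1$. Suppose that the distribution function of $\xi$ is $\alpha$-Hölder on $[0,\infty)$, and that $\Pr(1-\theta<\xi\le1)\ge c_0\theta^\alpha$ for some $c_0>0$ and all $\theta\in(0,1)$. Let $D=\lceil T\xi\rceil$. For each $\gamma$ and all sufficiently large $T$,*
$$c\,\gamma^{-\alpha/(2\alpha+1)}\le\mathcal L_m\le C\sqrt{\log(m\gamma)}\,\gamma^{-\alpha/(2\alpha+1)},$$
*where $c,C>0$ depend only on the law of $\xi$.*

Part (b) gives the rate $\gamma^{-1/3}$ for exponential, Erlang and lognormal $\xi$. The laws $\Pr(\xi>z)=(1-z)^\alpha$ on $[0,1]$ realize every exponent in $(0,1/3]$.

Both theorems take their lower bounds from one small construction. For $\mu\in[0,1]^T$, let $|\mu|=\sum_s\mu(s)$ and $O_\mu(u)=\sum_{s\le u}\mu(s)\bar F(u-s)$. Define
$$P_F=\{\mu\in[0,1]^T:O_\mu(u)\le\gamma\ \ \forall u\in[T]\},\qquad U=\max_{\mu\in P_F}|\mu|\ge\gamma,$$
and let $\mu^*$ be a maximizer.

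**Lemma 6.** *Let $a,\zeta\in[0,1]$ and $t\in[T]$. Put $e_t(\mu)=\sum_{s\le t}(\mu(s)-a)^+$, and suppose that $\Delta:=\zeta e_T(\mu^*)/U\le\sqrt{T/(\gamma t)}$. Then*
$$\mathcal L_4\ge\frac{M}{24U},\qquad M=\min_{\mu\in P_F}\{U-|\mu|+\zeta e_t(\mu)\}.$$
*The bound holds for a system with two rewards and one resource of law $F$. It also holds for a system with one reward, one resource of law $F$ and two non-reusable resources.*

## Appendix

### A. Proof of Lemma 1

The constant vector $b=(q^+\gamma/T)\mathbf 1$ shows that $\phi(K,q)\le q^+\gamma\,\mathbf 1^\top K\mathbf 1/T$. By (R2), the kernels have total mass at most $T$. Hence $\Lambda(0)\ge0$ and $\Lambda\ge2^{-(L-1)}\ge\gamma^{-1/2}$.

The function $\phi(K,\cdot)$ is convex, since it is the value of a linear minimization as a function of its right-hand side. So $\Lambda(\cdot)$ is a minimum of concave functions and is itself concave. Together with $\Lambda(0)\ge0$, this gives the second claim. ∎

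### B. Proof of Lemma 2

We use a standard martingale Chernoff bound. Let $X_t\in[0,1]$ be a finite adapted sequence with conditional means $\bar X_t$, and let $0<\epsilon\le1$. Each of the inequalities
$$(1-\epsilon)\sum_t\bar X_t-\kappa/\epsilon\ \le\ \sum_tX_t\ \le\ (1+\epsilon)\sum_t\bar X_t+\kappa/\epsilon\tag{2}$$
fails with probability at most $e^{-\kappa}$. To see this, apply Markov's inequality to the supermartingales $\exp(\pm\epsilon\sum X_t-(e^{\pm\epsilon}-1)\sum\bar X_t)$, and use $e^{\pm\epsilon}-1\le\pm\epsilon+\epsilon^2$.

Put $n=\lfloor t_\ell/4\rfloor$, $\beta=\gamma/T$ and $\epsilon=\sqrt{\kappa/(n\beta)}$. Then $\kappa/\epsilon=\epsilon n\beta$. Since $n\beta\ge4^\ell/8$, we have $17\epsilon\le x2^{-\ell}$. If $17\epsilon\ge1$, the null plan suffices. Assume otherwise.

*A static problem.* For a type $j$ and a sequence $z\in\mathcal K^T$, define
$$f_i(j,z)=\frac1T\sum_sw_{ijz_s},\qquad h_{i,I}(j,z)=\frac{\beta\,\mathrm{load}_I(K_\ell,(\sigma_{ijz_s})_s)}{g_{\mathcal S_i,I}(K_\ell)} .$$
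Every $\sigma\in\mathcal S_i^T$ satisfies $\beta\sigma\in P(\mathcal S_i)$, so $h_{i,I}\in[0,1]$. For the same reason, if a denominator is zero then the corresponding load is always zero, and we omit that coordinate. Together, $f$ and $h$ have $Q\le m\gamma^2$ coordinates.

A *rule* maps each type to a distribution on $\mathcal K^T$. Its marginals form a plan. Let $\lambda^*$ be the maximum of $\min_i\mathbb Ef_i$ over rules with $\mathbb Eh\le\beta$ in every coordinate. An optimal plan for (LP-E) gives a feasible rule, so $\lambda^*\ge\mathrm{OPT}/T\ge\beta$. It suffices to find a feasible rule of value at least $(1-17\epsilon)\lambda^*$.

*Estimating the value.* Let $\hat\lambda$ be the value of this problem under the empirical law of the first $n$ types, with budget $(1+2\epsilon)\beta$. Applying (2) to an optimal rule gives $\hat\lambda\ge(1-2\epsilon)\lambda^*$, except with probability $Qe^{-\kappa}$.

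By LP duality, there are a probability vector $\pi$ and a vector $\alpha\ge0$ such that
$$\lambda^*=\mathbb E\,\chi(j)+\beta\|\alpha\|_1,\qquad\chi(j)=\max_z\{\pi\cdot f(j,z)-\alpha\cdot h(j,z)\}\in[0,1].$$
Weak duality for the empirical problem and (2) give, except with probability $e^{-\kappa}$,
$$\hat\lambda\le(1+\epsilon)\mathbb E\chi+\epsilon\beta+(1+2\epsilon)\beta\|\alpha\|_1\le(1+3\epsilon)\lambda^* .$$
On these events, $\lambda=\hat\lambda/(1+3\epsilon)$ lies in $[(1-5\epsilon)\lambda^*,\lambda^*]$. Condition on such a value of $\lambda$.

*Learning the rule.* Give each coordinate weight one, and process the next $n$ types. For each type, choose $z$ to maximize the weighted sum of the $f_i$ minus the weighted sum of the $h_{i,I}$. This maximization separates over $s$. Then multiply the weight of $f_i$ by $1+\epsilon(\lambda-f_i)$, and the weight of $h_{i,I}$ by $1+\epsilon(h_{i,I}-\beta)$.

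Comparison with an optimal rule shows that the total weight is a supermartingale. Except with probability $Qe^{-\kappa}$, every final weight is therefore at most $e^\kappa$. We have $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, and $(v-v')^2\le v+v'$ for $v,v'\in[0,1]$. Hence the observed averages $\hat f,\hat h$ satisfy
$$(1+\epsilon)\hat f_i\ge(1-\epsilon)\lambda-\epsilon\beta,\qquad(1-\epsilon)\hat h_{i,I}\le(1+2\epsilon)\beta .$$
It follows that $\hat f_i\ge(1-8\epsilon)\lambda^*$ and $\hat h_{i,I}\le(1+4\epsilon)\beta$.

Each of the $n$ weight vectors used defines a greedy rule on all types, including unseen ones. The expectations under the uniform mixture of these rules are the averages of the conditional means of the observed values. By (2), except with probability $Qe^{-\kappa}$, the mixture has
$$\mathbb Ef_i\ge(1-10\epsilon)\lambda^*,\qquad\mathbb Eh_{i,I}\le(1+7\epsilon)\beta .$$
Use the mixture with probability $1-7\epsilon$ and the null rule otherwise. This rule is feasible and has value at least $(1-17\epsilon)\lambda^*$. The total failure probability is at most $4Qe^{-\kappa}\le\gamma^{-2}$. ∎

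### C. Proof of Lemma 3

We may assume $\epsilon_0<1/4$. Let $\mathcal G$ be the event that Lemma 2 succeeds for all $\ell$, so that $\Pr(\mathcal G)\ge1-1/\gamma$. For the analysis, use the filtration that reveals the whole outcome of an action, including its durations, as soon as the action is taken.

*Blocking is rare.* Fix $u$, and let $I$ be a window that contains $u,\dots,u+H-1$. Profiles are nonincreasing, so
$$\mathrm{load}_u(\tilde K_\ell,\sigma)\le\frac1H\sum_{h<H}\mathrm{load}_{\min(u+h,T)}(K_\ell,\sigma)\le\frac1H\mathrm{load}_I(K_\ell,\sigma).$$
Fix a resource. For $t<u$, let $X_t$ be the amount allocated at $t$ and still occupied at $u$. On $\mathcal G$, Lemma 2 and (R3) give $\sum_t\bar X_t\le(1-4\epsilon_0)(\gamma+1)$. If the upper bound in (2) holds as well, then
$$\sum_tX_t\le(1-3\epsilon_0)(\gamma+1)+\epsilon_0\gamma\le\gamma-1,$$
because $\epsilon_0\gamma\ge1$. Hence $\Pr(\mathcal G\text{ and }u\text{ is blocked})\le me^{-\kappa}\le\gamma^{-3}$. By Markov's inequality, with probability at least $1-2/\gamma$, the event $\mathcal G$ holds and at most $T/\gamma^2\le H/\gamma$ steps are blocked.

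*Rewards.* Let $V_i=\sum_{\ell\ge1}\mathbf 1^\top K_\ell w_i^{y^\ell}$. On $\mathcal G$, the vector $(\gamma/\mathrm{OPT})w_i^{y^\ell}$ is feasible in the definition of $\phi(K_\ell,1-x2^{-\ell})$. Also $\phi(K_0,1-x)=0$. Therefore $V_i\ge(1-\Lambda(x))\mathrm{OPT}$.

The numbers $\sum_{\ell\ge1}(\tilde K_\ell w_i^{y^\ell})(t)$ sum over $t$ to $V_i$, and each is at most $V_i/H$. On the event of the preceding paragraph, the conditional means of the actual rewards thus sum to at least $(1-4\epsilon_0)(1-1/\gamma)V_i$. By (2), except with a further probability $me^{-\kappa}\le1/\gamma$, every $i$ has
$$R_i\ge(1-\epsilon_0)(1-4\epsilon_0)(1-1/\gamma)V_i-\epsilon_0\gamma\ge(1-\Lambda(x)-7\epsilon_0)\mathrm{OPT}.$$

*Known demand.* At each step follow an optimal plan with probability $1-4\epsilon_0$, using the same blocking rule. This is the discarding approach of [7]. As above, each step is blocked with probability at most $me^{-\kappa}$. The planned mean rewards are now deterministic. By Markov's inequality, blocked steps carry at most a share $1/\gamma$ of each of them, except with probability $m^2\gamma e^{-\kappa}\le1/\gamma$. Inequality (2) then gives loss $O(\epsilon_0)$. ∎

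### D. Proof of Lemma 4

Let $\mathcal Q$ be the polytope of kernels satisfying (R1) and (R2), and put $V=\gamma(1-\Lambda(1/4))$. By Lemma 1, $V\le\gamma(1-\Lambda/4)$. The zero kernels satisfy (R3) strictly, so there are multipliers $\alpha_{\mathcal S,u}\ge0$ with
$$V=\max_{K\in\mathcal Q}\ \min_{b,\sigma}\Big\{\sum_\ell\mathbf 1^\top K_\ell b_\ell+\sum_{\mathcal S,u}\alpha_{\mathcal S,u}\Big(\gamma-\sum_\ell\mathrm{load}_u(K_\ell,\sigma^{\ell,\mathcal S,u})\Big)\Big\}.$$
Here each $b_\ell$ and each $\sigma^{\ell,\mathcal S,u}$ ranges independently over the polytope given in the statement. The expression is affine in $K$ and affine in $(b,\sigma)$. By the minimax theorem, a single choice of $(b,\sigma)$ makes it at most $V$ for every $K\in\mathcal Q$. Under (1), the second sum is nonnegative, which proves the claim. ∎

### E. Proof of Lemma 5

*The system.* Take $b_\ell$ and $\sigma^{\ell,\mathcal S,u}$ from Lemma 4. Add $b_L=(\gamma/T)\mathbf 1$ and $\sigma^{L,\mathcal S,u}=0$. Let $B=64T^2$. For words $r,r'\in[B]^L$, let $\mathrm{lev}(r,r')$ be the length of their longest common prefix.

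- There is a reward for each word $r'$.
- There is a resource of class $\mathcal S$ and capacity $\gamma$ for each triple $(r',\mathcal S,u)$.
- The customer types are $0$ and the pairs $(\ell,X)\in[L]\times\{0,1\}^B$. Define the *bonus* $Z_{r'}(\ell,X)=X_{r'_\ell}$, with $Z_{r'}(0)=0$.
- The non-null actions are the pairs $(r,s)\in[B]^L\times[T]$.

On type $j$, action $(r,s)$ pays
$$\tfrac12\big(b_{\mathrm{lev}(r,r')}(s)+Z_{r'}(j)\big)$$
in reward $r'$. It uses resource $(r',\mathcal S,u)$ with profile $\sigma_s^{\mathrm{lev}(r,r'),\mathcal S,u}$. We realize this profile by a deterministic amount and a duration drawn from a mixture of the laws generating $\mathcal S$. The system has $m_0$ reward and resource types.

*The demand.* Draw a hidden word $r^*$ uniformly. For $\ell\in[L]$, put
$$v_\ell=2^{-\ell}+3/L,\qquad\Delta_\ell=2^{-\ell-1}/v_\ell<1/2 .$$
A customer has first coordinate $\ell$ with probability $v_\ell\gamma/T$, and has type $0$ with the remaining probability. This is valid because $\sum_\ell v_\ell\le4$. Given $\ell$, the bits of $X$ are independent. Bit $r^*_\ell$ has mean $1/2-\Delta_\ell$, and the others have mean $1/2$. Consequently,
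$$T\,\mathbb E[Z_{r'}\mid r^*]=\gamma\Big(\frac32+\sum_{\ell:\ r'_\ell\ne r^*_\ell}2^{-\ell-1}\Big).\tag{3}$$

Consider the plan that takes $(r^*,s)$ at time $s$. It is feasible because each $\sigma^{\ell,\mathcal S,u}$ lies in $P(\mathcal S)$. If $\mathrm{lev}(r^*,r')=\ell<L$, then letter $\ell+1$ contributes $2^{-\ell-2}\gamma$ to (3), which covers the deficit of $b_\ell$. The vector $b_L$ has no deficit. Hence $\mathrm{OPT}\ge5\gamma/4$ for every $r^*$.

*Letters are rarely guessed early.* Fix a policy. Call an action $(r,s)$ at time $t$ *premature* if $t\le t_{\mathrm{lev}(r,r^*)}$. Fix $t$, and let $\ell\ge1$ be the least index with $t\le t_\ell$. It exists because $t_L\ge T$. A premature action at time $t$ must have $r_\ell=r^*_\ell$.

Condition on the other letters of $r^*$. Let $\mathbb P_a$ be the law of the process when $r_\ell^*=a$. Let $\mathbb Q$ be the law when all bits of the customers $(\ell,X)$ are unbiased. Under $\mathbb Q$, the likelihood ratio of the first $t$ types has second moment
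$$\big(1+4\Delta_\ell^2v_\ell\gamma/T\big)^t\le e^{1/v_\ell}\le e^{L/3}\le\gamma .$$
Given these types, the law of the action at time $t$ does not depend on the demand distribution. Cauchy–Schwarz therefore gives
$$\mathbb P_a(r_\ell=a)\le\sqrt{\gamma\,\mathbb Q(r_\ell=a)} .$$
The average over $a\in[B]$ is at most $\sqrt{\gamma/B}$. So the expected number of premature actions is at most $T\sqrt{\gamma/B}=\sqrt\gamma/8\le\gamma\Lambda/8$.

*The policy defines kernels.* For $\ell<L$ and $t>t_\ell$, let $K_\ell(t,s)$ be the probability that the action at time $t$ is $(r,s)$ for some $r$ with $\mathrm{lev}(r,r^*)=\ell$. This probability includes the draw of $r^*$. Set all other entries to zero.

These kernels satisfy (R1) and (R2), and they account for every non-null action that is not premature. Taking expectations in the capacity constraint of resource $(r^*,\mathcal S,u)$ at time $u$ gives (1). By Lemma 4 and (3),
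$$\mathbb ER_{r^*}\le\frac\gamma2\Big(1-\frac\Lambda4+\frac\Lambda8+\frac32\Big)=\frac{5\gamma}4\Big(1-\frac\Lambda{20}\Big).$$
For some value of $r^*$, the loss is therefore at least $\Lambda/20$. ∎

### F. Proof of Lemma 6

We use Le Cam's two-point method. The customer types are $0,1,2$. For a hidden $i^*\in\{1,2\}$, let $p_{i^*}=2\gamma/T$ and $p_{3-i^*}=(2+\Delta)\gamma/T$. This is valid because $\Delta\le1$.

There is one resource of law $F$ and capacity $\gamma$. An action chooses an amount $A\in\{0,\mu^*(1),\dots,\mu^*(T)\}$ of it and a side $\iota\in\{1,2\}$. Put $\omega=\gamma/U$ and $\pi(A)=\omega\zeta(A-a)^+$. Then $\pi(A)\le\omega A\le1$ and $\sum_s\pi(\mu^*(s))=\Delta\gamma$.

*System with two rewards.* Reward $i\in\{1,2\}$ is
$$\tfrac12\big(\omega A-\pi(A)\mathbf 1(\iota\ne i)+\mathbf 1(j=i)\big).$$
The plan with $A=\mu^*(s)$ and $\iota=i^*$ earns $\Gamma=3\gamma/2$ in both rewards.

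*System with one reward.* The action also chooses $z\in\{0,1\}$, and the reward is $\frac12(\omega A+z\mathbf 1(j\ne0))$. Non-reusable resource $i\in\{1,2\}$ has capacity $(2+\Delta)\gamma/2$, and the action uses
$$\tfrac12\big(\pi(A)\mathbf 1(\iota=i)+z\mathbf 1(j=i)\big)$$
of it. The same plan with $z=1$ is feasible and earns $\Gamma=(5+\Delta)\gamma/2$.

In both systems, $\gamma\le\Gamma\le3\gamma$ and $\mathrm{OPT}\ge\Gamma$. In both, the objective of any policy is at most $\Gamma-\frac\omega2\mathbb E\,\Xi$, where
$$\Xi=U-\sum_sA_s+\zeta\sum_s(A_s-a)^+\mathbf 1(\iota_s\ne i^*).$$
In the first system, this follows by considering reward $i^*$. In the second, bound the number of accepted customers of type $i^*$ by their number of arrivals, and use the capacity of resource $3-i^*$ for the other type.

Condition on the first $t$ types. Under the hypothesis $i^*=i$, let $\mu^i(s)$ and $\Xi_i$ be the conditional means of $A_s$ and $\Xi$. The duration drawn at time $s$ is independent of $A_s$ and the types. Taking conditional expectations in the capacity constraints thus gives $\mu^i\in P_F$, and so $\Xi_i\ge0$.

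The first $t$ actions have the same conditional law under both hypotheses, and each side is wrong under exactly one of them. Jensen's inequality gives
$$\Xi_1+\Xi_2\ge U-|\mu^1|+\zeta e_t(\mu^1)\ge M .$$

The Kullback–Leibler divergence between the two laws of the first $t$ types is $t(\Delta\gamma/T)\log(1+\Delta/2)\le1/2$. By Pinsker's inequality, the two laws overlap in mass at least $1/2$. Hence $\mathbb E\,\Xi\ge M/4$ under one of the hypotheses. The loss there is at least $\omega M/(8\Gamma)\ge M/(24U)$. ∎

### G. Two families of kernels

We work in $\mathfrak D_F$ with kernels $K_\ell$ whose column sums all equal some number $q_\ell$. The objective of (LP-R) is then $\sum_\ell q_\ell(1-x2^{-\ell})^+$. Constraint (R3) for $\mathcal S_\infty$ follows from (R2), since $g_{\mathcal S_\infty,u}(K_\ell)\le q_\ell\gamma$ and $\sum_\ell q_\ell\le1$.

Call $\max_u\sum_\ell g_{\mathcal S_F,u}(K_\ell)$ the *peak* of the kernels. Suppose that (R1) and (R2) hold, the objective is at least $1-\epsilon_1$, and the peak is at most $(1+\epsilon_2)\gamma$. Dividing the kernels by $1+\epsilon_2$ shows that $\Lambda(x)\le\epsilon_1+\epsilon_2$.

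For $t\in[T]$, let $\ell(t)$ be the largest $\ell$ with $t_\ell<t$. Then $\ell(t)<L$ and $2^{-\ell(t)}\le2\sqrt{T/(\gamma t)}$.

**Flat rows.** For each $t\le n$, fill row $t$ of $K_{\ell(t)}$ with the value $1/T$. At $x=1$, these rows have
$$\text{objective}\ge\frac nT-4\gamma^{-1/2},\qquad\text{peak}\le\frac UT\sum_{\tau<n}\bar F(\tau).\tag{4}$$

Take $n=T$. If $D=\infty$, then $U=\gamma$, so $\Lambda\le4\gamma^{-1/2}$. If $D\le\bar d$, summing the occupancy of $\mu^*$ over all times, including those after $T$, gives $U\,\mathbb ED\le\gamma(T+\bar d)$. Hence $\Lambda\le4\gamma^{-1/2}+\bar d/T$.

**Compression.** Fix $\theta\in(0,1)$ and a nondecreasing function $\psi:[T]\to\{0,\dots,\lfloor\theta T\rfloor\}$. Put $n=\lfloor\theta T\rfloor-\psi(T)$. For $\upsilon$ uniform on $[0,1)$, define
$$f(s)=n+\lfloor(1-\theta)s+\upsilon\rfloor+\psi(s).$$
Call $s$ *kept* if $\lfloor(1-\theta)s+\upsilon\rfloor>\lfloor(1-\theta)(s-1)+\upsilon\rfloor$. Each $s$ is kept with probability $1-\theta$. The map $f$ sends the kept times strictly increasingly into $\{n+1,\dots,T\}$.

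Assign the kernel $K(t,s)=\Pr(s\text{ is kept and }f(s)=t)$ to stage $\ell(n+1)$. It satisfies (R1) and (R2), its column sums are $1-\theta$, and
$$\text{objective}\ge1-\theta-2x\sqrt{\frac{T}{\gamma(n+1)}} .\tag{5}$$
When $\psi=0$, the last term is at most $2x(\gamma\theta)^{-1/2}$.

### H. Proof of Theorem 2

Let $q=1-1/d$. The recursion $O_\mu(u)=qO_\mu(u-1)+\mu(u)$ gives
$$|\mu|=O_\mu(T)+\frac1d\sum_{u<T}O_\mu(u),\qquad\text{so}\qquad U\le\gamma(1+1/\rho).\tag{6}$$

*Upper bound.* By Theorem 1(a), it suffices to show that $\Lambda=O(\Phi)$. Flat rows with $n=T$ give $\Lambda\le4\gamma^{-1/2}+\min(\rho,1/\rho)$. This settles the cases $\rho\le\gamma^{-1/3}$ and $\rho\ge\gamma^{1/2}$. In the remaining range $d\ge\gamma$, so $q^{-2}=1+O(1/\gamma)$.

Use compression with $\psi=0$. Write $\beta=1-\theta$ and $\tilde q=q^\beta\le1-\beta/d$. For $u>n$, let $v$ be the largest $s\le T$ with $n+\beta s<u+1$. If $f(s)\le u$, then $s\le v$ and $u-f(s)\ge\beta(v-s)-2$. So the load at time $u$ from $\mu\in P_F$ is at most
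$$\beta q^{-2}\sum_{s\le v}\mu(s)\tilde q^{\,v-s}=\beta q^{-2}\Big(O_\mu(v)+(\tilde q-q)\sum_{l=1}^{v-1}\tilde q^{\,l-1}O_\mu(v-l)\Big).$$
The equality uses $\tilde q^{\,\tau}-q^\tau=(\tilde q-q)\sum_{l=1}^\tau\tilde q^{\,l-1}q^{\tau-l}$. We have $0\le\tilde q-q\le\theta/d$ and $\sum_{l<v}\tilde q^{\,l-1}\le\min(T,d/\beta)$. Therefore
$$\text{peak}\le q^{-2}\gamma\min\{1,\ (1-\theta)(1+\theta/\rho)\}.$$

If $\rho\le1$, take $\theta=\gamma^{-1/3}$. Then (5) gives $\Lambda=O(\gamma^{-1/3})$.

If $1<\rho<\gamma^{1/2}$, add flat rows at the unused times $t\le n=\lfloor\theta T\rfloor$. By (4) and (6), the combined peak is at most $q^{-2}\gamma(1+2\theta/\rho)$. The combined objective is at least $1-1/T-4\gamma^{-1/2}-2(\gamma\theta)^{-1/2}$. Taking $\theta=(\rho^2/\gamma)^{1/3}$ gives $\Lambda=O((\rho\gamma)^{-1/3})$.

*Lower bound.* Lemma 6 with $a=0$, $t=T$ and $\zeta=\gamma^{-1/2}$ gives $\mathcal L_4\ge\gamma^{-1/2}/24$. Next put
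$$\Psi=\min\Big\{\frac d{d+T},\ \Big(\frac T{\gamma(d+T)}\Big)^{1/3}\Big\}.$$
This is within a factor of two of the minimum in $\Phi$, so we may assume $\Psi\ge20\gamma^{-1/2}$. Choose
$$t=\lfloor\Psi(d+T)/4\rfloor,\qquad a=\gamma/d,\qquad\zeta=t/d .$$
Since $T\ge\gamma^2$ and $\Psi(d+T)\le T/(\gamma\Psi^2)\le T$, we have $4\gamma\le t\le\min(T,d/4)$.

The greedy vector $\mu^*(u)=\min\{1,\gamma-qO_{\mu^*}(u-1)\}$ maximizes every $O_\mu(u)$ over $P_F$. By (6), it is optimal. Its occupancy is nondecreasing, and it equals $\gamma$ for $u\ge2\gamma$ because $d\ge2\gamma$. Thus $U\ge\gamma(d+T)/(2d)$.

Moreover, $\mu^*(u)-a\le O_{\mu^*}(u)-O_{\mu^*}(u-1)$, so $e_T(\mu^*)\le\gamma$. It follows that $\Delta\le2t/(d+T)\le\Psi/2$ and $\Delta^2t\le T/\gamma$. Hence Lemma 6 applies.

Let $\mu\in P_F$. If $e_t(\mu)\ge\gamma/4$, then $\zeta e_t(\mu)\ge\gamma t/(4d)$. Otherwise $O_\mu(u)\le e_t(\mu)+at\le\gamma/2$ for all $u\le t$, and (6) gives
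$$U-|\mu|\ge\frac{(t-2\gamma)\gamma}{2d}\ge\frac{\gamma t}{4d}.$$
Thus $M\ge\gamma t/(4d)$, and $\mathcal L_4\ge t/(96(d+T))\ge\Psi/768$. ∎

### I. Proof of Theorem 3

*A common upper bound.* Choose $\chi>0$ with $\Pr(\xi>\chi)>1/2$. Then $\bar F(\tau)\ge1/2$ for $\tau\le\chi T$. This holds always in (b), and eventually along any sequence in (a). Any $\lfloor\chi T\rfloor+1$ consecutive entries of $\mu\in P_F$ therefore sum to at most $2\gamma$. So $U\le C_1\gamma$, where $C_1=2\lceil1/\chi\rceil$.

Suppose that a compression satisfies
$$\bar F(f(v)-f(s))\le\bar F(v-s)+\epsilon\qquad\text{for all }\upsilon\text{ and all }s\le v.\tag{7}$$
For fixed $\upsilon$ and $u$, let $v$ be the last kept time with $f(v)\le u$. If there is none, the load at $u$ is zero. Otherwise it is at most $O_\mu(v)+\epsilon|\mu|$. Averaging over $\upsilon$ and using (5) gives
$$\Lambda(x)\le\theta+C_1\epsilon+2x\sqrt{\frac T{\gamma(n+1)}} .\tag{8}$$
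To verify (7), we use
$$f(v)-f(s)\ge(1-\theta)(v-s)-1+\psi(v)-\psi(s).\tag{9}$$

*Upper bound in (b).* Take $\psi=0$ and $\theta=\gamma^{-1/(2\alpha+1)}\ge1/T$. By (9), gaps shrink by at most $2\theta T$. The Hölder condition gives (7) with $\epsilon=O(\theta^\alpha)$. Then (8) gives $\Lambda=O(\gamma^{-\alpha/(2\alpha+1)})$, and Theorem 1(a) applies.

*Sufficiency in (a).* We choose $\psi$ so that gaps close to a large atom do not shrink. Fix $\epsilon>0$. Let $\mathcal A$ be the finite set of atoms of $\xi$ in $(0,1]$ with mass at least $\epsilon$. Let $\langle z\rangle$ be the largest finite sum of elements of $\mathcal A$, possibly empty, that does not exceed $z$.

Only finitely many such sums lie in $[0,2]$, and none equals $1$. So there is $\eta\in(1,2)$ with $\eta^2\langle\eta\rangle<1$. Set
$$\psi(s)=\big\lfloor\theta T\eta^2\langle\eta s/T\rangle\big\rfloor,\qquad\text{so that}\qquad n+1\ge\theta T(1-\eta^2\langle\eta\rangle).$$

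Let $z=(v-s)/T$. Suppose first that $z\in(a/\eta,\eta a)$ for some $a\in\mathcal A$. Then $\langle\eta v/T\rangle\ge\langle\eta s/T\rangle+a$. For fixed $\theta$ and large $T$,
$$\psi(v)-\psi(s)\ge\theta T\eta^2a-1\ge\theta(v-s)+1 .$$
By (9), the gap does not shrink, and (7) holds.

The remaining values of $z$ lie in a compact subset of $[0,1]$ in which every point has $\xi$-mass less than $\epsilon$. Cover this set by the interiors of finitely many closed intervals, each of mass less than $\epsilon$. Fix $\theta\le\epsilon$ so small that, for every $z$ in the set, $[z-2\theta,z]$ lies in one of these intervals. By the portmanteau theorem, each interval eventually has mass less than $\epsilon$ under $D/T$. So (9) eventually gives (7) here too.

With $x=50\sqrt\kappa=o(\sqrt\gamma)$, inequality (8) yields $\limsup\Lambda(x)\le(1+C_1)\epsilon$. Since $\epsilon$ is arbitrary, Lemma 3 gives $\mathcal L_m\to0$.

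*A common lower bound.* Suppose $D\ge1$, and let $S_k$ be a sum of $k$ independent copies of $D$. Define
$$\nu(\tau)=\sum_{k\ge0}\Pr(S_k=\tau),\qquad N(t)=\sum_{\tau<t}\nu(\tau).$$
The renewal identity $\sum_{\tau\le u}\nu(\tau)\bar F(u-\tau)=1$, valid for $u\ge0$, gives
$$|\mu|=\sum_{\tau<T}\nu(\tau)\,O_\mu(T-\tau).$$
Take $a=0$ in Lemma 6, and put $J=N(T)-N(T-t)$. Since $O_\mu(u)\le e_t(\mu)$ for $u\le t$, every $\mu\in P_F$ satisfies
$$|\mu|\le\gamma N(T)-J\,(\gamma-e_t(\mu))^+ .$$

In the other direction, let $r=\lceil\gamma N(T)\rceil$. The vector $\mu(s)=(\gamma/r)\sum_{h=1}^r\nu(s-h)$ lies in $P_F$, and it shows that $U\ge\gamma N(T-r)$. With $\zeta=\min\{1,\sqrt{T/(\gamma t)}\}$, Lemma 6 therefore gives
$$\mathcal L_4\ge\frac{\min(J,\zeta)-\big(N(T)-N(T-r)\big)}{24N(T)} .\tag{10}$$

Fix $\gamma$ and $\theta\in(0,1)$, take $t=\lceil\theta T\rceil$, and let $T\to\infty$. Use $D=\lceil T\xi\rceil$ for (b), and $D=\lceil(T-\sqrt T)\xi\rceil$ for (a). Let $\Sigma_k$ be the corresponding sums of copies of $\xi$. Put $C_2=\sum_{k\ge0}\Pr(\Sigma_k\le2)$, which is finite because $\xi>0$. In both cases $S_k<T$ implies $\Sigma_k\le2$. Hence $N(T)\le C_2$, and $r$ stays bounded.

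For each $k$, the indicator of $\{T-r\le S_k<T\}$ tends to zero almost surely. This is clear when $\Sigma_k\ne1$, because $S_k/T\to\Sigma_k$. In (b), the event $\Sigma_k=1$ has probability zero. In (a), it implies $S_k\le T-\sqrt T+k$. Dominated convergence gives $N(T)-N(T-r)\to0$.

Similarly, almost surely, $1-\theta<\Sigma_k\le1$ implies that $T-t\le S_k<T$ for all large $T$. Fatou's lemma and (10) give
$$\liminf_{T\to\infty}\mathcal L_4\ge\frac1{24C_2}\min\Big\{1,\ (\gamma\theta)^{-1/2},\ \sum_k\Pr(1-\theta<\Sigma_k\le1)\Big\}.\tag{11}$$

*Lower bound in (b).* Take $\theta=\gamma^{-1/(2\alpha+1)}$ in (11), and keep only the term $k=1$.

*Necessity in (a).* If $1$ is a sum of $k$ atoms, then $\Pr(\Sigma_k=1)>0$. With $\theta=1/\gamma$, the right side of (11) is at least a positive constant that does not depend on $\gamma$. Choose $T$ sufficiently large for each $\gamma$. Along the resulting sequence, $\gamma\to\infty$ and $D/T$ converges in distribution to $\xi$, while $\mathcal L_m\ge\mathcal L_4$ stays bounded away from zero. ∎
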